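\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ra}{R^{\mathrm a}}
\newcommand{\Rm}{R^{\mathrm m}}

\begin{document}
\title{Fundamental Limits of Non-Stationary Reinforcement Learning with Few Switches of the Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online reinforcement learning (RL) often operates in environments whose statistics drift all the time, although the best policy changes rarely. We study un-discounted RL in communicating Markov decision processes (MDPs) with $S$ states, $A$ actions and diameter $D$, in which the rewards and transitions have total variation $V$ over $T$ steps and the optimal policy switches $L$ times. Existing regret bounds under continual drift grow like $V^{1/3}T^{2/3}$, even for $L=0$. We propose path-splitting exponential weights (PSEW) and prove a regret bound of $\tO\big(\sqrt{DSAT(S(L+1)+V)}\big)$. For horizons that are polynomially large but not exponential, we prove a lower bound that matches it in all six parameters up to logarithms. A version with restarts attains the same order in $L$, $V$ and $T$ without knowing $L$ or $V$. PSEW takes exponential time. We show that if learning parity with noise is hard, then no polynomial-time algorithm improves the exponent $2/3$, even for $L=0$ and $V\le1$.
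\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is used to control systems, such as wireless links and congested networks, whose channels and demands do not stay fixed. The usual model is a Markov decision process (MDP) whose rewards and transition probabilities depend on time. Such drift can alter every parameter at every step and still leave the right decisions unchanged. For example, a threshold rule for admitting traffic can remain optimal over a wide range of loads. This paper asks how much an agent must lose to drift that seldom changes what it should do.

Following \cite{cheung,li}, we distinguish \emph{endogenous} uncertainty, which is the randomness of an unknown MDP, from \emph{exogenous} uncertainty, which is its evolution. The former calls for averaging over many samples and the latter for discarding old ones. Balancing the two in an estimate of the current MDP leads to regret of order $T^{2/3}$ after $T$ steps. To do better, an agent has to accumulate evidence about policies from data that no longer describe its environment.

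For a time-homogeneous MDP with $S$ states, $A$ actions and diameter $D$, the limit is understood. Jaksch \textit{et al.} \cite{jaksch} proved an upper bound of $\tO(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$. The lower bound was matched for large $T$ in \cite{zhangji,boone,zamir}.

For MDPs with total variation $V$, bounds of order $V^{1/3}T^{2/3}$ were given in \cite{ortner,li} using knowledge of the variation, and a bound of order $V^{1/4}T^{3/4}$ in \cite{cheung}. Given only $D$, Wei and Luo \cite{weiluo} obtained the order $\min\{V^{1/3}T^{2/3}+\sqrt T,\sqrt{L_MT}\}$, where $L_M$ is the number of stationary pieces. Under continual drift, $L_M=T$. The order $V^{1/3}T^{2/3}$ is optimal in the worst case \cite{besbes,mao}, but the hard instances change their optimal policy about $V^{2/3}T^{1/3}$ times.

A finer theory exists for multi-armed bandits. If the best arm switches $L$ times, regret of order $\sqrt{(L+1)T}$ is attainable however the rewards move \cite{exp3}, even when $L$ is unknown \cite{agl,suk,mzhang}. Treating policies as arms costs a factor exponential in $S$. When transitions change arbitrarily, there are both statistical and computational obstacles to avoiding such a factor \cite{tian,abbasi13,slm}. To our knowledge, no bound in terms of optimal policy switches with polynomial dependence on $S$ was known for communicating MDPs with drifting transitions.

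Our contributions are the following.
\begin{itemize}
\item We propose path-splitting exponential weights (PSEW), which scores all policies from one trajectory without estimating a model. Its regret is $\tO\big(\sqrt{DSAT(S(L+1)+V)}\big)$ (Theorem~\ref{thm:upper}).
\item With randomized restart tests, PSEW attains the order $\sqrt{(L+1+V)T}$ without knowing $L$ or $V$, with factors polynomial in $D,S,A$ (Theorem~\ref{thm:free}).
\item The first bound is minimax optimal in $D,S,A,L,V$ and $T$, up to logarithms (Theorem~\ref{thm:lower}). In particular, drift that preserves the optimal policy has a price in MDPs, unlike in bandits.
\item If learning parity with noise is hard, the exponent $2/3$ cannot be improved in polynomial time, even with a fixed optimal policy (Theorem~\ref{thm:lpn}).
\end{itemize}

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:alg} states the problem and the algorithms. Section~\ref{sec:limits} proves the four theorems from lemmas established in the Appendix. Section~\ref{sec:disc} compares them with earlier results, and Section~\ref{sec:con} concludes.

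\section{Preliminaries}\label{sec:pre}
\subsection{Fundamentals of MDPs}
An MDP has a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge2$, rewards in $[0,1]$ with means $r(s,a)$, and transition probabilities $p(s'|s,a)$. Given $(s,a)$, the reward and the next state are independent. We write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. The diameter is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$.

For $D\ge1$, call an MDP \emph{$D$-bounded} if there are $g^*\in[0,1]$ and $h^*:\mathcal S\to[0,D]$ with
\begin{equation}\label{eq:bellman}
g^*+h^*(s)=\max_a\,(r+ph^*)(s,a)\qquad\text{for all }s.
\end{equation}
Then $g^*$ is the optimal long-run average reward, or gain.

\begin{proposition}[Chapter 9 of \cite{puterman} and Theorem 4 of \cite{regal}]
A communicating MDP with diameter at most $D$ is $D$-bounded.
\end{proposition}

Let $\Pi=\mathcal A^{\mathcal S}$. For $\varepsilon\ge0$, a policy $\pi\in\Pi$ is \emph{$\varepsilon$-optimal} if some $f:\mathcal S\to[0,D]$ satisfies
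\begin{equation}\label{eq:opt}
(r+pf)(s,\pi(s))\ge f(s)+g^*-\varepsilon\qquad\text{for all }s.
\end{equation}
It is \emph{optimal} if this holds with $\varepsilon=0$. Every greedy policy in \eqref{eq:bellman} is optimal. So is every gain-optimal policy whose bias has span at most $D$. We assume nothing about mixing times.

\subsection{Useful Probabilistic Inequalities}
Besides the standard inequalities of Doob, Hoeffding and Pinsker, we use the following.

\begin{proposition}[Azuma's inequality]
If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_i|\le b$, then $|\sum_i\xi_i|\le b\sqrt{2n\ln(2/\delta)}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[Chernoff's bound]\label{prop:chernoff}
If $X$ is binomial and $x\ge6\E X$, then $\PP(X\ge x)\le2^{-x}$.
\end{proposition}

\begin{proposition}[Correlated sampling \cite{kt}]\label{prop:seed}
For a finite set, there are a random seed $\omega$ and a map $\Psi$ such that, for all distributions $P,Q$ on the set, $\Psi(P,\omega)$ has law $P$ and $\PP(\Psi(P,\omega)\ne\Psi(Q,\omega))\le2\,\mathrm{TV}(P,Q)$.
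\end{proposition}

We set $\iota=\ln(eDSAT)$. The notation $O$ hides absolute constants, while $\tO$ and $\tilde\Omega$ also hide fixed powers of $\iota$.

\section{Problem Formulation and PSEW Solution}\label{sec:alg}
\subsection{Problem Formulation}
Communicating MDPs $M_t=(r_t,p_t)$, $1\le t\le T$, with diameters at most $D$ and optimal gains $g_t^*$, are fixed in advance. The agent knows $\mathcal S,\mathcal A,D$ and $T$. At time $t$ it plays $a_t$ in state $s_t$, and $M_t$ generates the reward $R_t$ and the state $s_{t+1}$. There are no resets. As in \cite{ortner,li}, the benchmark is the largest expected total reward $v^{*,T}(s_1)$ of an agent that knows the whole sequence:
\[
\Reg(T)=v^{*,T}(s_1)-\E\sum_{t=1}^TR_t .
\]
The variation on a time interval $I$ is
\[
V(I)=\sum_{t:\;t,t+1\in I}\Big(\max_{s,a}|r_{t+1}(s,a)-r_t(s,a)|+D\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1\Big).
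\]
The budget $V$ is an upper bound on $V([1,T])$, which is $V_r^T+DV_p^T$ in the notation of \cite{li}.

A \emph{comparator} is a sequence $(\pi_t)$ in which $\pi_t$ is $\varepsilon_t$-optimal for $M_t$. Its \emph{error} is $\mathcal E=\sum_t\varepsilon_t$, and a \emph{switch} is a time with $\pi_{t+1}\ne\pi_t$. We say that the optimal policy switches at most $L$ times if some comparator with $\mathcal E=0$ has at most $L$ switches.

\subsection{Path-Splitting Exponential Weights (PSEW)}
PSEW keeps a distribution $q$ on $\Pi$, and we write $\av F=\sum_\pi q(\pi)F(\pi)$. It updates $q$ after each block of $m$ steps by the fixed-share rule \cite{hw}, using optimistically biased scores as in \cite{exp3}. The new ingredient is the way actions and scores are produced.

Each policy $\pi$ owns some fluid, of which $x(\pi,s)$ lies at state $s$. When the agent plays $a$ at $s$, it carries to the next state some fluid of policies with $\pi(s)=a$, of total $q$-weight one. Thus the fluid of $\pi$ moves only by the actions of $\pi$. Any potential function telescopes along its motion, up to an error proportional to the total amount $\lambda(\pi)$ of that fluid. This property replaces a mixing assumption.

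A policy retires once its fluid has travelled a total distance $m$. Policies are therefore scored over the same distance, and the unknown, drifting gain cancels when scores are compared. The scheme can be viewed as a fractional, online relative of queue-based offline evaluation \cite{mandel}. It is given in Algorithm~\ref{alg:base}, which is deterministic.

\begin{algorithm}
\caption{PSEW without Restarts, with block length $m$}\label{alg:base}
\begin{algorithmic}[1]
\State Let $q$ be uniform on $\Pi$.
\For{each block of $m$ steps}
\State Set $x(\pi,s)=n(\pi)=\lambda(\pi)=0$. Every $y_t(\pi)$ is $0$ unless set below.
\For{each step $t$ of the block}
\State Let $U=\{\pi:n(\pi)<m\}$ and $\delta=\big(A-\sum_{\pi\in U}q(\pi)x(\pi,s_t)\big)_+/q(U)$.
\State If $\lambda(\pi)+\delta>m/D$ for $\pi\in U$, \emph{idle} (play any action) for the rest of the block.
\State Otherwise \emph{refill}: add $\delta$ to $x(\pi,s_t)$ and to $\lambda(\pi)$ for every $\pi\in U$.
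\State Choose $a_t$ such that $z=\sum_{\pi\in U:\,\pi(s_t)=a_t}q(\pi)x(\pi,s_t)\ge1$.
\State Set $y_t(\pi)=x(\pi,s_t)/z$ for $\pi\in U$ with $\pi(s_t)=a_t$.
\State Play $a_t$. For all $\pi$, move $y_t(\pi)$ from $x(\pi,s_t)$ to $x(\pi,s_{t+1})$ and add it to $n(\pi)$.
\EndFor
\State Set $G(\pi)=\frac1m\big(2D\lambda(\pi)-\sum_ty_t(\pi)(1-R_t)\big)$.
\State Set $q(\pi)\leftarrow\frac{T}{T+1}\,q(\pi)e^{G(\pi)/16}/\av{e^{G/16}}+\frac1{T+1}A^{-S}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The best block length depends on $L$ and $V$. Algorithm~\ref{alg:free} instead guesses a regret budget $B$, runs a \emph{main} copy tuned to $B$, and audits it with fresh copies on random intervals. Multi-scale random trials come from \cite{ago,weiluo}. Doubling a parameter when such trials outperform a main fixed-share learner is used for bandits in \cite{mzhang}. In an MDP, an audit also affects the main copy through the state. We limit this effect by returning to $s_1$ before each turn of the main copy.

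Let $\kappa=DS^2A+D^2$. The proofs fix three parameters: an integer $\tau=\tO(\kappa)$, a number $\beta=\tO(\sqrt\kappa)$ with $\beta\ge\sqrt\kappa$, and finally $\Lambda=\tO(1)$ with $\Lambda\ge1$. Algorithm~\ref{alg:free} replaces each reward by a Bernoulli variable with that mean.

\begin{algorithm}
\caption{PSEW with Restarts}\label{alg:free}
\begin{algorithmic}[1]
\For{epochs $i=0,1,2,\dots$}
\State Set $B=2^i\sqrt{\kappa T}$. If $B\ge T$, play arbitrarily until time $T$.
\State Let $w$ and $m$ be the largest powers of two with $w\le\kappa T/B$ and $m\le w/S$.
\State Create a \emph{main} copy and a \emph{default} copy of Algorithm~\ref{alg:base} with block length $m$.
\State Divide the remaining time into rounds of $2w+\tau$ steps, playing arbitrarily in a final incomplete round. Each round has a main slot and an audit slot, ordered by a fair coin.
\State \emph{Main slot} ($w+\tau$ steps): navigate to $s_1$ for at most $\tau$ steps (Lemma~\ref{lem:nav}), then call the main copy $w$ times, then play arbitrarily.
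\State \emph{Audit slot} ($w$ steps): number the audit steps of the epoch $u=1,2,\dots$. Select each dyadic interval $I$ of these numbers with $\kappa|I|\le w^2$ independently, with probability $\phi_I=\sqrt{\kappa|I|}/(\Lambda B)$. Give it a fresh copy with block length $\lceil\sqrt{\kappa|I|}/S\rceil$. At step $u$, call the copy of the shortest selected interval containing $u$, or the default copy if there is none.
\State Let $\Ra_u$ be the reward of audit step $u$. Let $\Rm_u$ be the reward of main call $u-w$, with $\Rm_u=1$ for $u\le w$.
\State \emph{Test 1}: at the end of a selected $I$, end the epoch if $\sum_{u\in I}(\Ra_u-\Rm_u)>3\beta\sqrt{|I|}$.
\State \emph{Test 2}: after audit step $u$, end the epoch if $\sum_{u'\le u}(\Rm_{u'}-\Ra_{u'})>\Lambda B$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Fundamental Limits}\label{sec:limits}
\subsection{Upper Regret Bound of PSEW without Restarts}
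\begin{theorem}\label{thm:upper}
Suppose some comparator has at most $L$ switches and error $\mathcal E$. Algorithm~\ref{alg:base} with $m=\big\lceil\sqrt{DSAT/(S(L+1)+V)}\big\rceil$ satisfies
\[
\Reg(T)\le O(\iota)\sqrt{DSAT\big(S(L+1)+V\big)}+4\mathcal E .
\]
It suffices that every $M_t$ be $D$-bounded.
\end{theorem}
\begin{proof}
We may assume that $D$ and $S(L+1)+V$ are at most $T$, since otherwise the bound exceeds $T$. Lemma~\ref{lem:freeze} compares the benchmark with the optimal gains:
\[
v^{*,T}(s_1)\le\sum_tg_t^*+2mV+D\lceil T/m\rceil .
\]
Lemma~\ref{lem:run}, with no interruptions and $W=V$, gives
\[
\E\sum_t(g_t^*-R_t)\le O(\iota)\Big(mS(L+1)+mV+\frac{DSAT}m+D\Big)+4\mathcal E .
\]
Add the two inequalities and substitute $m$.
\end{proof}

\subsection{Upper Regret Bound of PSEW with Restarts}
Given a comparator, a \emph{phase} is an interval $I$ on which $\pi_t$ is constant and $V(I)\le1/\kappa$.

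\begin{theorem}\label{thm:free}
For every comparator with error $\mathcal E$ and every partition of $[1,T]$ into $K$ phases, Algorithm~\ref{alg:free} satisfies $\Reg(T)=\tO(\sqrt{\kappa KT}+\mathcal E)$. In particular, if the optimal policy switches at most $L$ times, then
\[
\Reg(T)=\tO\big(\sqrt{\kappa(L+1)T}+\kappa\sqrt{VT}\big).
\]
\end{theorem}
\begin{proof}
A greedy partition has $K\le L+1+\kappa V$, so the first claim implies the second. Put $B^*=\sqrt{\kappa KT}+\mathcal E$. We may assume $B^*\le T$, so that $\kappa K\le T$. For disjoint intervals $I_j$ we have $\sum_j\min\{1,V(I_j)\}\le2K$. Lemma~\ref{lem:freeze} with blocks of length $\lceil\sqrt{DT/K}\rceil$ therefore gives $v^{*,T}(s_1)\le\sum_tg_t^*+O(B^*)$. It remains to bound $\E\sum_t(g_t^*-R_t)$.

The sequence $g_t^*$ has total variation at most $2K$. Hence, for any map $t\mapsto t'$ on a set of times,
\begin{equation}\label{eq:shift}
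\sum_t|g_t^*-g_{t'}^*|\le4K\max_t|t-t'| .
\end{equation}

Fix an epoch with $B<T$ and condition on the history before it. For the analysis, let its process continue after a test fires. Let $\gamma_u$ be the value of $g_t^*$ at audit step $u$. For an interval $I$ of audit steps, put
\[
X_I=\sum_{u\in I}(\gamma_u-\Rm_u),
\]
and let $\varepsilon(I)$ be the sum of $\varepsilon_t$ over its steps. Call a dyadic interval with $\kappa|I|\le w^2$ \emph{regular} if its steps lie in one phase.

\emph{Step 1: reduction to $X$.} Let $u^\circ$ be the number of audit steps played when the epoch ends. The $\tau$ spare steps of each round, the last two rounds, and the delay in $\Rm$ together cost $O(\tau T/w+w+\tau)=\tO(B)$.

The audit slot consists of either the first or the last $w$ steps of its round. Call the other of these two windows the \emph{nominal} times of the main calls. Actual and nominal times differ by at most $\tau$. By \eqref{eq:shift}, evaluating $g_t^*$ at the nominal times costs at most $4\tau K=\tO(B^*)$.

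In each round, the sum of $g_t^*$ over the nominal times minus its sum over the audit slot is a fixed number times a fair sign. The squares of these numbers sum to at most $2Kw^2$. By Doob's inequality, the largest partial sum has expectation $O(w\sqrt K)=O(B^*)$. Finally, Test 2 ensures $\sum_{u\le u^\circ}(\Rm_u-\Ra_u)\le\Lambda B+1$. So the expected regret of the epoch is at most
\[
2\,\E X_{[1,u^\circ]}+\tO(B+B^*).
\]
In Steps 2 and 3 we also condition on the slot orders.

\emph{Step 2: large regret is detected.} Let $E_I$ be the event $X_I>5\beta\sqrt{|I|}+8\varepsilon(I)$. It never holds for $|I|=1$. Halving $I$ whenever $E_I$ holds gives, by induction,
\[
X_I\le8\varepsilon(I)+5\beta\sqrt{|I|}+5\beta\sum_{\text{dyadic }I'\subseteq I}\sqrt{|I'|}\,\one_{E_{I'}} .
\]
The part of $[1,u^\circ]$ in each phase is a disjoint union of regular intervals, with at most two of each length below the maximal one. Over all phases, the square roots of these lengths sum to $O(\sqrt{KT}+B/\sqrt\kappa)$. Let $Q_I$ be the event that no test fires before $I$ begins. Then
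\begin{equation}\label{eq:split}
\E X_{[1,u^\circ]}\le\tO(B+B^*)+5\beta\sum_{I\text{ regular}}\sqrt{|I|}\,\PP(Q_I\cap E_I).
\end{equation}

Appendix~C defines a $\sigma$-field $\mathcal G_I$ that contains $Q_I$ and is independent of the selection of $I$. By Lemma~\ref{lem:ghost}, $X_I$ equals a $\mathcal G_I$-measurable variable $X_I'$ except with probability $\eta_I$, whether or not $I$ is selected. Moreover,
\begin{equation}\label{eq:eta}
\Lambda B\sum_{I\text{ regular}}\phi_I\eta_I=\tO(B^*).
\end{equation}
Define $E_I'$ as $E_I$ with $X_I'$ in place of $X_I$.

Given $\mathcal G_I$ and that $I$ is selected, Lemma~\ref{lem:audit}(a) and Markov's inequality show that $\sum_{u\in I}(\gamma_u-\Ra_u)\le2\beta\sqrt{|I|}+8\varepsilon(I)$ with probability at least $1/2$. If also $E_I'$ holds and $X_I=X_I'$, then Test 1 fires at $I$. Writing $F_I$ for this firing, we get $\PP(Q_I\cap F_I)\ge\phi_I\big(\frac12\PP(Q_I\cap E_I')-\eta_I\big)$. Therefore
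\[
\phi_I\,\PP(Q_I\cap E_I)\le2\,\PP(Q_I\cap F_I)+3\phi_I\eta_I .
\]
For intervals of one length, the events $Q_I\cap F_I$ are disjoint. There are $O(\iota)$ lengths. By \eqref{eq:split} and \eqref{eq:eta}, the epoch has expected regret at most $\tO(B+B^*)$.

\emph{Step 3: a sufficient budget is rarely rejected.} Suppose $B\ge B^*$. The factors hidden in this step do not depend on $\Lambda$. At most $\min\{K,T/\ell\}\le\sqrt{KT/\ell}$ intervals of length $\ell$ are not regular. So the probability that a non-regular interval is selected is $O(\iota)/\Lambda$.

Outside the event of Lemma~\ref{lem:audit}(b), Test 1 can fire at a regular $I$ only if $I$ is selected and $X_I>2\beta\sqrt{|I|}$. Passing to $X_I'$ and back bounds the probability of this by
\[
\phi_I\big(\PP(X_I>2\beta\sqrt{|I|})+2\eta_I\big).
\]
By Lemma~\ref{lem:audit}(c) and Markov's inequality,
\[
\phi_I\,\PP(X_I>2\beta\sqrt{|I|})\le\frac1{\Lambda B}\E\sum_{u\in I}Y_u'+T^{-4}.
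\]
Summing over the at most $2T$ intervals and using \eqref{eq:eta}, Test 1 fires with probability at most $\tO(1)/\Lambda+4T^{-3}$. Lemma~\ref{lem:audit}(c) also gives $\E\max_u|\sum_{u'\le u}(\Rm_{u'}-\Ra_{u'})|=\tO(B)$, so Test 2 fires with probability $\tO(1)/\Lambda$. Since $T\ge\kappa\ge9$, we can fix $\Lambda=\tO(1)$ so that the total is at most $1/4$.

\emph{Step 4: summation.} An epoch with $B\ge T$ has regret at most $B$ and is the last one. Let $i^*=O(\iota)$ be the first index with $B\ge B^*$. The earlier epochs cost $\tO(B^*)$ in total. Epoch $i^*+j$ is reached with probability at most $4^{-j}$ and then costs $\tO(2^jB^*)$. The sum is $\tO(B^*)$.
\end{proof}

\subsection{Lower Regret Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $A\ge5$, $D\ge4\log_2S$, $S\ge c\,\iota^4$, $V\ge1$ and $T\ge DS^4A^3(V+(L+1)^3)$. For every algorithm there is an instance with at most $S$ states and $A$ actions, diameter at most $D$, variation at most $V$, and at most $L$ switches of the optimal policy, on which
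\[
\Reg(T)=\tilde\Omega\Big(\sqrt{DSAT\big(S(L+1)+V\big)}\Big).
\]
\end{theorem}

We use the following \emph{layered MDPs}. Let $H=D/(4\log_2S)\ge1$ and $0<\delta\le1/4$. A set $\mathcal X$ of at most $S/2$ nodes is divided into layers $1,\dots,k$, with a root in layer $1$. There are $A'=2\lfloor(A-3)/2\rfloor$ ordinary actions and three auxiliary ones.
\begin{itemize}
\item Each pair of a node and an ordinary action has a successor in the next layer. For layer $k$ the successor is the root. The action moves to the successor with probability $2\delta/H$ and otherwise stays. Some of these pairs in layer $k$ are declared \emph{good}.
\item A wait action stays. Under a fixed numbering of the nodes, two jump actions move from $x$ to $2x$ and to $2x+1$ modulo $|\mathcal X|$, respectively, with probability $1/(2H)$, and otherwise stay.
\end{itemize}
Let $\mu=0$ for jumps, $\mu=\frac12+\delta$ for good pairs, and $\mu=\frac12$ otherwise. A state is $(x,z)\in\mathcal X\times\{0,1\}$, and its reward is $z$. Independently of the move, $z$ is redrawn from $\mathrm{Bernoulli}(\mu)$ with probability $1/H$. This bit plays the role of the two-state MDP of \cite{jaksch}.

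A \emph{route} follows ordinary actions and their successors from the root to a pair in layer $k$. By Lemma~\ref{lem:layer}, the diameter is at most $D$. Also, a policy that assigns an ordinary action to each node is optimal, with gain $g^*=\frac12+\delta/k$, if its route ends in a good pair.

Our instances have $N$ periods of $\ell$ steps, with one layered MDP per period and common layers. The last MDP is kept for any remaining steps. By the same lemma,
\begin{equation}\label{eq:var}
V([1,T])\le24N\delta\log_2S ,
\end{equation}
an informed agent earns at least $\ell g^*-2H$ per period, and the remaining steps lower the regret by at most $4H$.

We also need a special case, the \emph{parity MDPs}. Hiding a policy behind random masks goes back to \cite{abbasi13,tian}. Take a layered graph with root $v_1$ whose edges are the pairs $(v,a)$ with $v$ below layer $k$ and $a$ ordinary. Give each edge a sign $\sigma(v,a)\in\{0,1\}$. The nodes are the pairs $(v,b)$ with $b\in\{0,1\}$, and the root is $(v_1,0)$. The successor of $(v,b)$ under $a$ is $(\mathrm{head}(v,a),\,b\oplus\sigma(v,a))$. For a \emph{label} $y\in\{0,1\}$, the good pairs are all ordinary pairs in layer $k$ with $b=y$. If in every period $y$ is the parity of the signs along one fixed path from $v_1$ to layer $k$, then following that path is always optimal.

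\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove each of the two terms with a random instance.

\emph{The term in $L$.} Let $n$ be the largest power of two with $4nk\le S$, where $k=1+\log_2n$. Give each layer $2n$ nodes, and set
\[
P=nA'=\tilde\Omega(SA),\quad N=n(L+1),\quad\ell=\lfloor T/N\rfloor,\quad\delta=\frac1{32k}\sqrt{HP/\ell}.
\]
The hypotheses give $\ell\ge HP$ and $P\ge900k^2$, and they make \eqref{eq:var} at most $1$.

Divide the periods into $L+1$ groups of $n$. At the start of a group all nodes are unmarked. In each period, take $2^{i-1}$ unmarked nodes from each layer $i$ and wire them as a binary tree below the root. Wire the other nodes arbitrarily. Choose one good pair uniformly among the $P$ pairs at the leaves, and mark the $k$ nodes on its route. The routes of a group are node-disjoint, so one policy follows all of them. Hence the optimal policy switches at most $L$ times.

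Condition on the past and the wiring of a period. Let $N_e$ count the plays of leaf pair $e$ in it. Write $\E_e$ for expectation when $e$ is good and $\E_0$ when no pair is good. By Lemma~\ref{lem:layer}(d) and Pinsker's inequality, $\E_eN_e\le\E_0N_e+\ell\sqrt{8\delta^2\E_0N_e/H}$. Averaging over $e$ gives
\[
\frac1P\sum_e\E_eN_e\le\frac\ell P+\ell\sqrt{\frac{8\delta^2\ell}{HP}}\le\frac\ell{2k}.
\]
By Lemma~\ref{lem:layer}(b), the agent earns at most $\ell/2+\delta\ell/(2k)+H$ in the period. Since $\delta\ell/(2k)\ge HP/(64k^2)\ge14H$, the regret is at least
\[
N\Big(\frac{\delta\ell}{2k}-3H\Big)-4H\ge\frac{N\delta\ell}{4k}=\tilde\Omega\big(\sqrt{DS^2A(L+1)T}\big).
\]

\emph{The term in $V$.} Let $u=\lceil2\log_2T\rceil$. Let $n=2^d$ be largest with $4nk\le S$, where now $k=(d+1)u+1$. Set
\[
P=nA'=\tilde\Omega(SA),\quad\delta^2=\frac{VPH}{1152\,T\log_2S},\quad\ell=\Big\lfloor\frac{PH}{24\delta}\Big\rfloor,\quad N=\lfloor T/\ell\rfloor .
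\]
The hypotheses give $P\ge10^4k$, $PH/(48\delta)\le\ell\le T$ and $\ell\delta^2/H\le1/(32k^2)$. They also make \eqref{eq:var} at most $V$.

Use parity MDPs in which every layer has vertex set $\mathbb Z_n$ and $\mathrm{head}(v,a)=2v+(a\bmod2)$. Draw one secret path by choosing its actions uniformly. In each period draw fresh uniform signs, and let the label be their parity along this path. The optimal policy never switches.

Compare this with the \emph{null} instance, whose labels are independent and uniform. A sign affects the trajectory only when a move along its edge occurs. The label, together with any set of signs that omits an edge of the path, is jointly uniform. Revealing signs only when needed therefore couples the two instances until the agent has moved along every edge of the path within a single period.

In the null instance, the trajectory is independent of the path. The number of ordinary moves in a period is dominated by a binomial variable with mean at most $P/12$. By Proposition~\ref{prop:chernoff}, it is at most $P/2$ except with probability $2^{-P/2}$. The edges of the path in layers $d+1,2(d+1),\dots,u(d+1)$ are independent, and each is uniform among $P$ edges. So a set of $P/2$ edges contains the path with probability at most $2^{-u}$.

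The coupling thus fails in the $N$ periods with probability at most $N(2^{-u}+2^{-P/2})\le2/T$. By Lemma~\ref{lem:null}, the regret is at least
\[
N\Big(\frac{\delta\ell}{4k}-4H\Big)-4H-2\ge\frac{N\delta\ell}{8k}\ge\frac{\delta T}{16k}=\tilde\Omega\big(\sqrt{DSAVT}\big).\qedhere
\]
\end{proof}

\subsection{Lower Regret Bound for Polynomial-Time Algorithms}
We use the standard decisional assumption on learning parity with noise (LPN) \cite{bfkl}. Let $\theta$ be uniform in $\{0,1\}^d$. A planted sample is $(x,\langle x,\theta\rangle\oplus e)$, where $x$ is uniform, the inner product is modulo $2$, and $e\sim\mathrm{Bernoulli}(1/4)$. The assumption is that no randomized $\mathrm{poly}(d)$-time algorithm distinguishes planted samples from uniform ones with inverse polynomial advantage.

\begin{theorem}\label{thm:lpn}
Assume LPN and fix $C,\zeta>0$. No algorithm with running time $\mathrm{poly}(S,T)$ satisfies $\Reg(T)\le S^CT^{2/3-\zeta}$ on all instances with $A=5$, $D=4\log_2S$, $V\le1$ and $L=0$.
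\end{theorem}
\begin{proof}
Suppose such an algorithm exists. Use parity MDPs with $k=d+1$ layers, one vertex per layer and ordinary actions $\{0,1\}$. Then $S=4k$ and $H=1$. For a large integer constant $C'$, set
\[
N=d^{C'},\quad\ell=N^2,\quad T=N^3,\quad\delta=1/(24NS).
\]
Then \eqref{eq:var} is at most $1$, and $\ell\delta^2=(24S)^{-2}\le1/(32k^2)$.

Each period uses one sample $(x,\tilde y)$, with signs $\sigma(i,a)=ax_i$. Write $\tilde y=y\oplus e$ with independent noise $e\sim\mathrm{Bernoulli}(1/4)$. For planted samples, $y=\langle x,\theta\rangle$ is the parity along the path with actions $\theta_i$, so $L=0$. For uniform samples, $y$ is uniform and independent of $x$, which gives the null instance. We must simulate the MDP with label $y$ while knowing only $\tilde y$.

The label affects only the draws of $z$ after ordinary actions at the two nodes of layer $k$. Read these draws from two tapes of $\ell$ bits, and let $P_y$ be the law of the pair of tapes. Swapping the tapes exchanges $P_0$ and $P_1$. If tape $b$ has $n_b$ ones, then
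\[
\ln(P_1/P_0)=(n_1-n_0)\ln\frac{1+2\delta}{1-2\delta}.
\]
By Hoeffding's inequality, the swap-invariant set $\Omega_0=\{1/3\le P_1/P_0\le3\}$ has probability $1-e^{-\Omega(S^2)}$ under both laws.

Draw the tapes from $(P_0+P_1)/2$. Keep them with probability $(3P_{\tilde y}-P_{1-\tilde y})/(2P_0+2P_1)$, clipped to $[0,1]$, and swap them otherwise. On $\Omega_0$ no clipping occurs, and the output has mass function $\hat P_{\tilde y}=(3P_{\tilde y}-P_{1-\tilde y})/2$. Averaging over the noise gives $\frac34\hat P_y+\frac14\hat P_{1-y}=P_y$. So the simulation takes polynomial time and has total variation error at most $Ne^{-\Omega(S^2)}$.

Run the algorithm in this simulation, and answer ``planted'' with probability $\frac1T\sum_tR_t$. In the planted instance, the expected total reward is at least $Tg^*-2N-S^CN^{2-3\zeta}$. In the null instance, Lemma~\ref{lem:null} bounds it by
\[
Tg^*-\frac{T\delta}{4k}+2N=Tg^*-\frac{N^2}{24S^2}+2N .
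\]
For large $C'$ and $d$, the advantage is at least $1/(50NS^2)$. This contradicts LPN.
\end{proof}

\section{Discussions}\label{sec:disc}
The closest bounds for drifting communicating MDPs are those of \cite{ortner,li,weiluo}. Ignoring logarithms and factors polynomial in $D,S,A$, under continual drift with $V\ge1$ they are of order
\[
V^{1/3}T^{2/3},
\]
whereas Theorems~\ref{thm:upper} and~\ref{thm:free} give
\[
\sqrt{(L+1+V)T}.
\]
The latter is smaller whenever $L\ll V^{2/3}T^{1/3}$ and $V\ll T$. It saves a factor $T^{1/6}$ when $L$ and $V$ are bounded.

Bounded $L$ and $V$ arise naturally. Suppose $M_t=M(t/T)$ for a fixed real-analytic curve $M$ on $[0,1]$. The MDPs for which a given policy is optimal form a semialgebraic set, whose preimage under the curve is a finite union of intervals. So $L$ and $V$ are bounded independently of $T$, and the regret is $\tO(\sqrt T)$ for every such curve.

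The earlier orders are also recovered. Changing the comparator whenever variation $\varepsilon$ has accumulated gives $L\le V/\varepsilon$ and $\mathcal E\le2\varepsilon T$, and optimizing $\varepsilon$ gives $V^{1/3}T^{2/3}+\sqrt T$. Taking the stationary pieces as phases gives $\sqrt{L_MT}$. Algorithm~\ref{alg:free} attains all these bounds at once. The error term also lets it disregard switches that matter little, in the spirit of \cite{suk}.

Several questions remain. Our guarantees hold in expectation and require $D$. Theorem~\ref{thm:free} has larger factors in $D,S,A$ than Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} does not cover horizons exponential in $S^{1/4}$. Finally, if $L$ counts only switches between greedy policies of \eqref{eq:bellman}, the upper bounds still apply, but our lower bounds use the wider notion \eqref{eq:opt}.

\section{Conclusion}\label{sec:con}
We determined, up to logarithms, the minimax regret of RL in drifting communicating MDPs as a function of both the variation and the number of switches of the optimal policy. The upper bound rests on splitting one trajectory among all policies, and its order in $L,V,T$ is attainable without knowing either budget. With a fixed optimal policy and bounded variation, the optimal exponent of $T$ is $1/2$. Under LPN, polynomial-time algorithms cannot go below $2/3$.

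\section*{Appendix}
\subsection{Relation between the Optimal $T$-step Reward and the Optimal Gains}
\begin{lemma}\label{lem:freeze}
Let every $M_t$ be $D$-bounded. For an interval $I$, put $v=\min\{1,V(I)\}$. There are $\bar g\in[0,1]$ and $h:\mathcal S\to[0,D]$ such that, for all $t\in I$ and any agent, $0\le\bar g-g_t^*\le2v$ and
\begin{equation}\label{eq:dec}
\bar g-R_t=\Delta_t+h(s_{t+1})-h(s_t)-\xi_t .
\end{equation}
Here $\Delta_t=\bar g+h(s_t)-(r_t+p_th)(s_t,a_t)\ge0$, and the $\xi_t$ are martingale differences with $|\xi_t|\le2D$. If $[1,T]$ is cut into blocks of length $m$ with values $v_j$, then
\[
v^{*,T}(s_1)\le\sum_tg_t^*+2m\sum_jv_j+D\lceil T/m\rceil .
\]
\end{lemma}
\begin{proof}
For $f:\mathcal S\to[0,D]$ and $t,t'\in I$, the functions $r_t+p_tf$ and $r_{t'}+p_{t'}f$ differ by at most $V(I)$. Also, $r_t+p_tf\le g+f$ implies $g_t^*\le g$. Hence $|g_t^*-g_{t'}^*|\le V(I)$.

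Fix $t_0\in I$. Take $(\bar g,h)=(g_{t_0}^*+v,h_{t_0}^*)$ if $g_{t_0}^*+v<1$, and $(1,0)$ otherwise. In both cases $r_t+p_th\le\bar g+h$ and $0\le\bar g-g_t^*\le2v$ on $I$. Identity \eqref{eq:dec} holds with $\xi_t=R_t+h(s_{t+1})-(r_t+p_th)(s_t,a_t)$. Summing it over each block and taking expectations gives the last claim, which is similar to a comparison of benchmarks in \cite{cheung}.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:upper}}
For use in Theorem~\ref{thm:free}, we allow pauses. A \emph{run} is a copy of Algorithm~\ref{alg:base} called at increasing times, where the times of each block are determined before the block begins. An \emph{interruption} is a pair of successive calls at non-adjacent times. The state may change in any non-anticipating way between them.

In the next two lemmas, fix a complete block with $J$ interruptions and put $C=SA+J$. Sums over $t$ range over its calls. Unless stated otherwise, $n(\pi)$ and $\lambda(\pi)$ denote final values.

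\begin{lemma}[Path splitting]\label{lem:fluid}
Algorithm~\ref{alg:base} is well defined, and the following hold surely.
\begin{enumerate}
\item[(a)] $\av{y_t}=1$ at non-idle steps, and at most $CD$ steps are idle.
\item[(b)] At the $u$-th call of the block, $y_t(\pi)\le m\alpha_t$, where $\alpha_t=\min\{1/D,\,C/(m-u+1)\}$.
\item[(c)] $n(\pi)\le m+\lambda(\pi)$, $\lambda(\pi)\le m/D$ and $\av\lambda\le C\iota$.
\item[(d)] $\big|\sum_ty_t(\pi)(f(s_{t+1})-f(s_t))\big|\le D\lambda(\pi)$ for every $f:\mathcal S\to[0,D]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathrm{vol}(s)=\sum_{\pi\in U}q(\pi)x(\pi,s)$. After a refill $\mathrm{vol}(s_t)\ge A$, so an action with $z\ge1$ exists. Then $\av{y_t}=1$ and $y_t(\pi)\le x(\pi,s_t)$. If the first $u-1$ calls are not idle, then at the $u$-th call
\begin{equation}\label{eq:left}
m-u+1=\av{m-n}\le m\,q(U).
\end{equation}
In particular $q(U)>0$.

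Put $e(s)=\mathrm{vol}(s)-\one\{s\text{ is the current state}\}$. A transition leaves $e$ unchanged, because the agent carries exactly one unit. A refill raises no value of $e$ above $A-1$. Retirements only lower $e$, and an interruption raises at most one value, by one. Thus $\sum_s(e(s)-A+1)_+\le J$ at all times, and $\sum_s\mathrm{vol}(s)\le C$.

All policies in $U$ have received the same amount $\lambda_U$ of fluid, so $\sum_s\mathrm{vol}(s)=\lambda_Uq(U)$. Hence
\begin{equation}\label{eq:cap}
\lambda_U\,q(U)\le C .
\end{equation}
This also holds for the value that a rejected refill would have produced. That value exceeds $m/D$, so by \eqref{eq:left} fewer than $CD$ steps then remain. This proves (a). Part (b) follows from $y_t(\pi)\le\lambda_U\le m/D$, \eqref{eq:left} and \eqref{eq:cap}.

The last increment of $n(\pi)$ is at most $\lambda(\pi)$, which gives the first claim of (c). The second is enforced by the algorithm. Applying \eqref{eq:cap} when $\lambda_U$ first exceeds a level $l$ gives $q\{\lambda>l\}\le C/l$. So $\av\lambda\le\int_0^m\min\{1,C/l\}\,dl\le C\iota$.

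The sum in (d) is the integral of $f$ against the final fluid of $\pi$, minus its integral against the injected fluid. Both integrals lie in $[0,D\lambda(\pi)]$.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
Apply Lemma~\ref{lem:freeze} to the time span of the block. Let $Z=G+1-\bar g$ and $\Gamma=\E\sum_t\Delta_t$, with expectations conditional on the history before the block. Then
\[
16m\,\E\ln\av{e^{Z/16}}\le-\Gamma/2+10DC\iota .
\]
If $\pi$ is $\varepsilon$-optimal at some time in the span, then $\E Z(\pi)\ge-2(\varepsilon+3v)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:fluid}(c) gives $-1\le Z\le3$. For $f:\mathcal S\to[0,D]$, the definition of $G$ gives
\begin{equation}\label{eq:Z}
mZ=\sum_ty_t\big(R_t+f(s_{t+1})-f(s_t)-\bar g\big)+b_f ,
\end{equation}
where
\[
b_f=2D\lambda+(m-n)(1-\bar g)-\sum_ty_t(f(s_{t+1})-f(s_t)).
\]
By Lemma~\ref{lem:fluid}, $0\le b_f\le3D\lambda+(m-n)_+$. Moreover, $\av{(m-n)_+}=\av{m-n}+\av{(n-m)_+}\le CD+C\iota$. Hence $\av{b_f}\le5DC\iota$.

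We prove the second claim first. It is trivial if $v=1$. Otherwise take $f$ from \eqref{eq:opt}. The weight $y_t(\pi)$ is fixed before the outcome of step $t$ and vanishes unless $a_t=\pi(s_t)$. When $a_t=\pi(s_t)$, the bracket in \eqref{eq:Z} has conditional mean at least $-(\varepsilon+3v)$. The claim follows from $n(\pi)\le2m$ and $b_f\ge0$.

For the first claim take $f=h$. Then
\[
mZ=-\sum_ty_t\Delta_t+mX+b_h,\qquad X=\frac1m\sum_ty_t\xi_t .
\]
The idle steps form a final part of the block, and idling is decided before a step is played. By \eqref{eq:dec}, their gaps $\Delta_t$ have expected sum at most $CD+D(J+1)\le2CD$. Therefore
\begin{equation}\label{eq:first}
m\,\E\av Z\le-\Gamma+7DC\iota .
\end{equation}

For the second moment we telescope variances, a standard device in average-reward RL (see, e.g., \cite{zhangji}). Let $\E_t$ condition on the history and $a_t$. Since $h(s_t)-p_th(s_t,a_t)\le1+\Delta_t$,
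\[
\E_t\xi_t^2\le1+\E_th(s_{t+1})^2-h(s_t)^2+2D(1+\Delta_t).
\]
The numbers $\alpha_t$ are deterministic, nondecreasing and at most $1/D$, and their sum is at most $C\iota$. Summation by parts bounds $\sum_t\alpha_t(h(s_{t+1})^2-h(s_t)^2)$ by $D$ on each uninterrupted stretch. Using $\av{y_t^2}\le m\alpha_t$, we get
\[
m\,\E\av{X^2}\le\sum_t\alpha_t\E\xi_t^2\le4DC\iota+2\Gamma .
\]
From $Z^2=Z(Z-X)+ZX$ and $|Z|\le3$ we have $Z^2\le6|Z-X|+X^2$. Since $m|Z-X|\le\sum_ty_t\Delta_t+b_h$,
\begin{equation}\label{eq:second}
m\,\E\av{Z^2}\le8\Gamma+34DC\iota .
\end{equation}
Finally, $e^x\le1+x+x^2$ for $x\le1$, so $16\ln\av{e^{Z/16}}\le\av Z+\av{Z^2}/16$. Combine this with \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{lemma}[One run]\label{lem:run}
Consider a run of $n\le T$ calls in $D$-bounded MDPs. Suppose that surely it has at most $J$ interruptions, the comparator switches at most $L$ times during it, and the values $v_j$ of its blocks sum to at most $W$. There are variables $Y_t\ge0$, indexed by the calls, with
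\[
\E\sum_t(g_t^*-R_t)\le\E\sum_tY_t\le O(\iota)\Big(mS(L+1)+mW+\frac{DSAn}m+D(J+1)\Big)+4\,\E\sum_t\varepsilon_t .
\]
With probability at least $1-T^{-4}$, every set $I$ of successive calls satisfies
\[
\Big|\sum_{t\in I}(g_t^*-R_t)\Big|\le\sum_{t\in I}Y_t+O\big(D\sqrt{\iota|I|}\big).
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:freeze} on each complete block, and $(\bar g,h)=(1,0)$ on a final incomplete one. Set
\[
Y_t=\Delta_t+(\bar g-g_t^*)+D\,\one\{t\text{ begins a block or follows an interruption}\}.
\]
The first inequality follows from \eqref{eq:dec}. The last follows from \eqref{eq:dec}, Azuma's inequality and a union bound. Apart from the gaps $\Delta_t$ in complete blocks, $\sum_tY_t$ is at most $2mW+2m+D(n/m+J+1)$.

For a complete block $j$, let $\pi^j$ be the comparator policy at the call with the smallest $\varepsilon_t$. The update is unchanged when $G$ is replaced by $Z$. So
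\[
\ln\frac{q_{j+1}(\pi)}{q_j(\pi)}\ge\frac{Z_j(\pi)}{16}-\ln\av{e^{Z_j/16}}-\frac1T .
\]
All weights are at least $A^{-S}/(T+1)$. Telescoping between the switches of $\pi^j$ gives
\[
\sum_j\Big(\frac{Z_j(\pi^j)}{16}-\ln\av{e^{Z_j/16}}\Big)\le(L+1)\ln\big((T+1)A^S\big)+1 .
\]
Multiply by $32m$, take expectations and apply Lemma~\ref{lem:block}. The gaps in complete blocks then have expected sum at most
\[
O(\iota)\,mS(L+1)+20D\iota(SAn/m+J)+12mW+4\,\E\sum_t\varepsilon_t .\qedhere
\]
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:free}}
\begin{lemma}[Navigation]\label{lem:nav}
There are $\tau=O(\iota^3\kappa)$ and a procedure that, from any state, reaches $s_1$ within $\tau$ steps with probability at least $1-T^{-4}$, provided these steps lie in one phase.
\end{lemma}
\begin{proof}
Modify each $M_t$ so that $s_1$ is absorbing with reward $1$ and all other rewards are $0$. If $d_t(s)$ is the least expected time to reach $s_1$ in $M_t$, then $(1,D-d_t)$ solves \eqref{eq:bellman}. A policy that is greedy at the first step is $(1/\kappa)$-optimal throughout the phase.

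Run Algorithm~\ref{alg:base} on the modified MDPs for $n$ steps, with block length $\lceil\sqrt{\kappa n}/S\rceil$. By Lemma~\ref{lem:run} and $\kappa\ge9$, the expected number of steps away from $s_1$ is at most $O(\iota\sqrt{\kappa n})+4n/9$. This is at most $n/2$ for some $n=O(\iota^2\kappa)$. So $s_1$ is reached with probability at least $1/2$. Repeat $\lceil4\log_2T\rceil$ times, stopping on arrival.
\end{proof}

We now use the notation of the proof of Theorem~\ref{thm:free}, with the slot orders fixed. Generate the rounded reward and the next state at each step by Proposition~\ref{prop:seed}, using independent seeds. The seed of a main call is indexed by the number of the call, not by its time. Let $\mathcal G_I$ be generated by all main seeds, the history before the first step of $I$, and the selections of intervals that begin earlier. The selections of $I$ and its subintervals, and the seeds of its audit steps, are independent of $\mathcal G_I$.

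\begin{lemma}[Decoupling]\label{lem:ghost}
For each regular $I$ there are a $\mathcal G_I$-measurable $X_I'$ and a number $\eta_I$ such that $\PP(X_I\ne X_I')\le\eta_I$, conditionally on any values of the selections. These numbers satisfy \eqref{eq:eta}, with a hidden factor independent of $\Lambda$.
\end{lemma}
\begin{proof}
Because $\Rm$ is delayed by one round, each main slot used in $X_I$ either ends before $I$ begins or lies inside the time span of $I$. Define $X_I'$ by replaying the slots of the second kind with the same seeds, starting each from $s_1$ and using the MDPs at the nominal times. Algorithm~\ref{alg:base} is deterministic, so $X_I'$ is $\mathcal G_I$-measurable.

These slots lie in one phase, so some navigation in them fails with probability at most $T^{-3}$. As long as the replay and the real process agree, they use the same state and action. By Proposition~\ref{prop:seed}, their next outcomes differ with probability at most twice the variation between the nominal and the actual time. These times differ by at most $\tau$. So we may take $\eta_I=\min\{1,4\tau V_I\}+T^{-3}$, where $V_I$ is the variation over the time span of $I$.

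For regular intervals of one length, $\sum|I|\le T$ and $\sum V_I\le K/\kappa$. By $\min\{1,x\}\le\sqrt x$ and the Cauchy--Schwarz inequality,
\[
\sum_I\sqrt{\kappa|I|}\min\{1,4\tau V_I\}\le2\sqrt{\tau KT}=\tO(B^*).
\]
The terms $T^{-3}$ contribute $O(\sqrt\kappa)$. Summing over the lengths proves \eqref{eq:eta}.
\end{proof}

\begin{lemma}[Accuracy of audits]\label{lem:audit}
For a suitable $\beta=\tO(\sqrt\kappa)$, the following hold uniformly in $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] For regular $I$, given $\mathcal G_I$ and that $I$ is selected, $\E|\sum_{u\in I}(\gamma_u-\Ra_u)|\le\beta\sqrt{|I|}+4\varepsilon(I)$.
\item[(b)] For regular $I$, $\PP\big(\sum_{u\in I}(\Ra_u-\gamma_u)>\beta\sqrt{|I|}\big)\le T^{-4}$.
\item[(c)] If $B\ge B^*$, then $\E\max_u|\sum_{u'\le u}(\gamma_{u'}-\Ra_{u'})|=\tO(B)$. There are also $Y_u'\ge0$ with $\E\sum_uY_u'=\tO(B)$ such that, with probability at least $1-T^{-4}$, every interval satisfies $|X_I|\le\sum_{u\in I}Y_u'+\beta\sqrt{|I|}$.
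\end{enumerate}
\end{lemma}
\begin{proof}
Given the selections, every copy used in the audit slots has fixed call times. Consider the copy of a selected interval $I'$ whose time span meets $K_{I'}$ phases. Lemma~\ref{lem:run} applies with $L<K_{I'}$ and $W\le2K_{I'}$.

Ends of slots cause at most $|I'|/w$ interruptions, and $D|I'|/w\le\sqrt{|I'|}$. Any other interruption is caused by a maximal selected proper subinterval. Charge its cost $\tO(D)\le\tO(\sqrt\kappa)$ to that subinterval, and do the same for the default copy. Each interval is charged at most once. With this accounting, the copy of $I'$ contributes at most
\begin{equation}\label{eq:copy}
\tO\big(K_{I'}\sqrt{\kappa|I'|}\big)+4\sum_{\text{its calls}}\varepsilon_t
\end{equation}
to the expected maximal absolute partial sum of $\gamma_u-\Ra_u$.

(a) All steps of $I$ belong to copies of selected intervals $I'\subseteq I$, and each has $K_{I'}=1$. For each length below $|I|$,
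\[
\sum_{I'}\phi_{I'}\sqrt{\kappa|I'|}\le\kappa|I|/B\le\sqrt{\kappa|I|},
\]
because $\sqrt{\kappa|I|}\le w\le B$. Now sum \eqref{eq:copy}.

(b) Cut $I$ into pieces of $\lceil\sqrt{|I|}\rceil$ audit steps and apply Lemma~\ref{lem:freeze} to the span of each. Their values $v$ sum to at most $1$, and they form $O(\sqrt{|I|})$ uninterrupted stretches. By \eqref{eq:dec} and $\Delta_t\ge0$, the sum in (b) is at most $O(D\sqrt{|I|})+\sum\xi_t$. Apply Azuma's inequality.

(c) Here $Kw\le B$, $\kappa T/w\le2B$ and $\mathcal E\le B$. For each length $\ell$ we have $\sum_{I'}K_{I'}\le T/\ell+K$. Hence
\[
\sum_{I'}\phi_{I'}K_{I'}\sqrt{\kappa\ell}\le\frac{\kappa T+Kw^2}B\le2B .
\]
For the default and main copies, Lemma~\ref{lem:run} gives $\tO(Kw+\kappa T/w+D\sqrt T+\mathcal E)=\tO(B)$. This proves the first claim.

Put $Y_u'=1$ for $u\le w$. For $u>w$, put $Y_u'=Y_t+|\gamma_u-g_t^*|$, where $t$ is the time of main call $u-w$. This time is within $2(2w+\tau)$ of audit step $u$. By \eqref{eq:shift}, the added terms sum to $O(K(w+\tau))=\tO(B)$. The last part of Lemma~\ref{lem:run} completes the proof.
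\end{proof}

\subsection{Lemmas for Theorems~\ref{thm:lower} and~\ref{thm:lpn}}
\begin{lemma}\label{lem:layer}
Layered MDPs have the following properties.
\begin{enumerate}
\item[(a)] The diameter is at most $D$. Changing the wiring, the root and the good pairs adds at most $24\delta\log_2S$ to the variation.
\item[(b)] On any interval, every agent satisfies $\E\sum R_t\le\E\sum\mu_t+H$, where $\mu_t$ is the value of $\mu$ at the pair played.
\item[(c)] A policy that assigns an ordinary action to each node, and whose route ends in a good pair, is optimal with gain $g^*=\frac12+\delta/k$. In $\ell$ steps it earns at least $\ell g^*-2H$ in expectation, and no agent earns more than $\ell g^*+2H$.
\item[(d)] Changing $\mu$ between $\frac12$ and $\frac12+\delta$ changes the law of a step by a Kullback--Leibler divergence of at most $16\delta^2/H$, in either direction.
\end{enumerate}
\end{lemma}
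\begin{proof}
(a) Any node is reached by $\lceil\log_2|\mathcal X|\rceil$ successful jumps, each taking expected time $2H$. Waiting then sets $z$ in expected time at most $2H$. The total is at most $4H\log_2S=D$. The reward function never changes, and a transition law changes by at most $4\delta/H+2\delta/H$ in $\ell_1$ norm.

(b) For $f:\mathcal X\to[0,H]$, let $F(x,z)=f(x)+Hz\in[0,2H]$. Then
\begin{equation}\label{eq:lift}
r+pF-F=\mu+pf-f .
\end{equation}
Take $f=0$ and sum over time.

(c) Let $h(x)=(i-1)H/(2k)$ on layer $i$. Then $\mu+ph-h$ equals $\frac12+\delta/k$ for good pairs and for ordinary pairs below layer $k$. It is at most $\frac12$ for all other pairs. Now let $f=h+\frac H2\one\{x\text{ is on the route}\}$. Under the policy, $\mu+pf-f$ equals $\frac12+\delta/k$ on the route. Off the route it is at least this value, because the indicator cannot decrease, and in layer $k$ a move to the root raises it. Apply \eqref{eq:lift} to $h$ and $f$, noting that $2H\le D$.

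(d) The probabilities that $z$ flips lie in $[\frac1{4H},\frac3{4H}]$ and differ by $\delta/H$. Use $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$ for Bernoulli laws.
\end{proof}

\begin{lemma}\label{lem:null}
Consider $\ell$ steps in a parity MDP whose label is uniform and independent of the signs and the past. If $\ell\delta^2/H\le1/(32k^2)$, every agent earns at most $\ell g^*-\delta\ell/(4k)+2H$ in expectation, where $g^*=\frac12+\delta/k$.
\end{lemma}
\begin{proof}
Condition on the signs and the past. Let $\bar\mu$ be the average of $\mu$ over the two labels, and let $h$ be as in the previous proof. For all actions, $\bar\mu+(ph-h)/2\le\frac12+\delta/(2k)$. So $\E\sum\bar\mu_t\le\ell(\frac12+\frac\delta{2k})+H$ under either label.

Under the two labels, $\sum(\mu_t-\bar\mu_t)$ equals $\Phi$ and $-\Phi$, respectively, for one function $\Phi$ of the trajectory with $|\Phi|\le\delta\ell/2$. By Lemma~\ref{lem:layer}(d) and Pinsker's inequality, the two trajectory laws are within total variation $\sqrt{8\ell\delta^2/H}\le1/(2k)$. Hence $\E\sum(\mu_t-\bar\mu_t)\le\delta\ell/(4k)$. Lemma~\ref{lem:layer}(b) completes the proof.
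\end{proof}

\end{document}
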